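\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A speed limit for certified motion with short-range perception, sharp in the limit of gently curved obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with constant speed and turn rate at most $\omega$ has to cross unknown terrain with guaranteed safety, although the range $d_m$ of its sensor does not exceed its turning radius. Measurements are exact, and the obstacles are smooth and well separated. For stationary obstacles we prove that, in any dimension, no safe controller crosses open ground at a long-run average speed above $\omega d_m/2$. Every lower speed is achieved by a zigzag built from cycloids, provided that the radii of curvature and the separation of the obstacles are large enough. In the plane, under the same proviso, one slowly steered depth ray suffices, and the agent reaches a target that lies clear of the obstacles. For planar obstacles that translate at bounded speed, we obtain a necessary condition and, under the same proviso, a sufficient condition. The two agree as the ratio of range to turning radius tends to zero.
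\end{abstract}

\section{Problem Setup}

This article studies an agent that cannot stop and must cross unknown terrain without collision. The model is that of Skouloudis and Megretski \cite{SM}. Their planar agent flies straight at its target until a depth ray, four turning radii long, meets an obstacle. If the sensor reaches no farther than one turning radius, such flight cannot be certified, because a wall met head-on is seen too late. We determine how much speed must then be given up.

The agent moves in $\mathbb R^n$, $n\ge2$, knows its own state, and obeys
\[
\dot x=v,\qquad |v|=v_0,\qquad |\dot v|\le\omega v_0 .
\]
Its turning radius is $r_a=v_0/\omega$. An obstacle is the compact region enclosed by a connected embedded $C^{1,1}$ hypersurface whose principal curvatures are at most $1/r_0$ in absolute value. Touching an obstacle counts as a collision. We put $M=r_0/r_a$ and $R=\frac45r_0$, take $M\ge3$ throughout, and write $B(x,r)$ for an open ball. A \emph{terrain} is a family of obstacles satisfying the following conditions, adapted from \cite{SM}.

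\begin{assumption}\label{ass}
(i) Points of different obstacles are at least $\frac85r_0$ apart. (ii) An open ball of radius $r_0$ tangent to an obstacle from outside does not meet that obstacle. (iii) At time $0$, the ball $B(x(0),R)$ is free of obstacles.
\end{assumption}

Each obstacle may translate with an unknown, time-varying velocity of norm at most $w<v_0$, as long as (i) continues to hold. The stationary case is $w=0$.

A sensor has \emph{range} $d_m$ if its readings depend only on the part of the obstacles inside $B(x,d_m)$. The \emph{full sensor} reports all of that part. The \emph{ray} is the planar sensor of \cite{SM}. It turns relative to $v$ at rate at most $\gamma$, and reports the depth and the boundary tangent at its first impact point if that point is closer than $d_m$. All readings are exact.

A deterministic causal controller is \emph{safe} if it avoids collision for all time on every terrain. Its \emph{open run} is its trajectory when there happen to be no obstacles. Its \emph{cruising speed} is $\limsup_{t\to\infty}|x(t)-x(0)|/t$ on that run. Our goal is to find the largest cruising speed of a safe controller. The answer involves
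\[
P(V,w)=\int_0^{2\pi}(V\cos\theta+w)_+\,d\theta=
\begin{cases}2\pi w,&V\le w,\\[2pt] 2\sqrt{V^2-w^2}+w\left(\pi+2\arcsin\frac wV\right),&V>w.\end{cases}
\]
This is the perimeter of the convex hull of a disc of radius $w$ and a point at distance $V$ from its centre. In particular $P(V,0)=2V$.

Like \cite{SM}, the maze navigation theorem of Matveev, Hoy and Savkin \cite{MHS} assumes a range of more than three turning radii. Janson, Hu and Pavone \cite{JHP} express the best cost of a safe policy as an optimization over paths that avoid the inevitable collision states of \cite{FA}. Our Lemma~\ref{lem:record} is an instance of that principle, and our results evaluate such a benchmark over long distances. Loiter circles are used as safety certificates in \cite{SHF}, and speed limits of a different, probabilistic kind appear in \cite{KF}.

We borrow the mean width of the convex hull as a potential from work on steepest descent and self-approaching curves \cite{MP,AAI}. There it bounds length from above, whereas here it bounds length from below. Our use of the cycloid was suggested by its role as the translating solution of inverse curvature flow \cite{DLW}. The rule for passing an obstacle is the Bug1 rule of Lumelsky and Stepanov \cite{LS}.

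\section{Control Algorithm}\label{sec:alg}

In this section and in the appendix we use units with $v_0=r_a=\omega=1$, so that $r_0=M$, and we write $d$ for the range. Let $\alpha=\arcsin w$ and $\nu_\theta=(\cos\theta,\sin\theta)$.

The \emph{approach angle} to a unit vector $\nu$ is the angle $a\in[-\frac\pi2,\frac\pi2]$ with $\ip v\nu=\sin a$. Suppose $\nu$ is the normal pointing into a flat wall that advances at speed $w$, and $a\ge-\alpha$. By turning away at full rate, the agent loses clearance
\[
b(a)=\int_{-\alpha}^a(w+\sin s)\,ds=\cos\alpha-\cos a+w(\alpha+a).
\]
The function $b$ is increasing and convex on $[-\alpha,\frac\pi2]$, and $b(\frac\pi2)=\frac12P(1,w)$. Thus, when $d\le b(\frac\pi2)$, walls may only be met obliquely.

The idea of the algorithm is that a nearly flat wall cannot cut across the path already flown. A wide zigzag therefore restricts the orientation of any wall that the agent can meet next. We shape the zigzag so that the steepest possible approach is always just shallow enough.

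Choose a design speed $V>w$ with $P(V,w)<d\le b(\frac\pi2)$. Then $V<1$. Also $d<2$, since $2\pi w<d\le1+\pi w$. Define $E=\frac\pi2+\arcsin\frac wV$, so that $V\cos E=-w$. Define $\beta$ by $b(\beta)=P(V,w)$, that is,
\begin{equation}\label{eq:beta}
\cos\alpha-\cos\beta+w(\alpha+\beta)=2(V\sin E+wE).
\end{equation}
We have $\alpha<\beta<\frac\pi2$, because $b(\alpha)=2w\alpha<P(V,w)<b(\frac\pi2)$. Finally, let
\[
u_0=\alpha-E,\qquad u_1=E-\beta,\qquad \tau(u)=V(\cos u-\cos u_0)-w^2(u-u_0),
\]
and fix an alarm distance $d'$ with $b(\beta)<d'<d$.

\subsection{Controller Modes}

The modes are (i) sweeping, (ii) reversing, (iii) evading and (iv) rounding. Modes (i) and (ii) alternate in a fixed plane and produce a path with periodic velocity, which we call the \emph{zigzag}. We take the direction of travel as the first coordinate axis.

In mode (i), a \emph{left sweep} has velocity $(-\sin u,\cos u)$, where $u$ increases from $u_0$ to $u_1$ according to
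\[
dt=(1+\Lambda\tau(u))\,du
\]
and $\Lambda$ is a large constant. We show in \S\ref{sec:sweep} that $\tau\ge0$, so the turn is feasible. When $w=0$ we have $\tau=V\cos u$, and the sweep runs parallel to an arc of a cycloid. If the ray is used, it points along $\nu_{u+\beta}$, at a constant angle to the velocity. A \emph{right sweep} is the mirror image of a left sweep in the first axis.

In mode (ii), the agent ends a left sweep by continuing to turn left, at unit rate, until its heading is $E-\frac12(\alpha+\beta)+\pi$. It then flies straight for a time $K$. Finally it turns left at unit rate through $\frac12(\pi+\beta-\alpha)$, which brings it to the initial heading of a right sweep. With the ray we take $K=10+\pi/\gamma$, swing the ray to the other side during the straight segment, and ignore its readings throughout this mode. With the full sensor we take $K=10$. The reversal after a right sweep is the mirror image.

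Mode (iii) is used with the full sensor. It begins when the distance to an obstacle falls to $d'$. The agent turns at unit rate until it points directly away from the wall, flies straight for a fixed time, and starts a new zigzag (see \S\ref{sec:evade}).

Mode (iv) is used with the ray, for stationary obstacles. It begins when the depth falls to $d'$ during a sweep. The agent tightens its turn to a unit circle, moves this circle once around the obstacle, and starts a new zigzag near the point of the obstacle closest to the target (see \S\ref{sec:round}).

\section{Main Results}

We state the results in physical units. The first one identifies the speed limit.

\begin{theorem}\label{th:static}
Let $n\ge2$, $w=0$ and $0<d_m\le r_a$.
\begin{enumerate}
\item[(a)] For every $M$ and every sensor of range $d_m$, the open run of a safe controller satisfies
\[
|x(t)-x(0)|\le R\sqrt{2\pi n}+\tfrac12\,\omega d_m\,t\qquad\text{for all }t\ge0 .
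\]
\item[(b)] For every $V<\frac12\omega d_m$ there is an $M_0$ such that, for $M\ge M_0$, some safe controller with the full sensor has cruising speed at least $V$.
\end{enumerate}
If instead $d_m>r_a$, the full sensor permits cruising speed $v_0$ for all large $M$.
\end{theorem}

Thus, in the limit $M\to\infty$, the optimal speed grows linearly with the range until it reaches $v_0/2$, and then jumps to $v_0$. Below the jump it depends neither on the dimension nor, for a given turn rate, on $v_0$. In the plane, one ray does as well as the full sensor, and it also brings the agent to its target.

\begin{theorem}\label{th:ray}
Let $n=2$, $w=0$ and $0<d_m\le r_a$. Consider the terrains that also leave $B(0,R)$ free.
\begin{enumerate}
\item[(a)] For every $M$, a controller with a sensor of range $d_m$ that reaches the origin without collision on all these terrains needs time at least $2(|x(0)|-8r_0)/(\omega d_m)$ on the empty one.
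\item[(b)] Let $\gamma>0$ and $0<V<\frac12\omega d_m$. There are $M_0$ and $C$, depending only on $v_0,\omega,d_m,\gamma,V$, such that for $M\ge M_0$ a controller with one ray reaches the origin without collision on each of these terrains, in time at most
\[
\frac{|x(0)|}V+C\Big(1+\sum_iL_i\Big).
\]
Here the $L_i$ are the perimeters of the obstacles that meet $B(0,|x(0)|+C)$.
\end{enumerate}
\end{theorem}

For moving obstacles, the quantity $2V$ is replaced by $P(V,w)$.

\begin{theorem}\label{th:moving}
Let $n=2$, $0\le w<v_0$ and $0<\omega d_m\le\frac12P(v_0,w)$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every $M$ and every sensor of range $d_m$, the cruising speed $V$ of a safe controller satisfies
\[
P(V,w)\le\omega d_m\min\left\{2,\;1+C\sqrt{d_m/r_a}\right\}.
\]
\item[(b)] If $P(V,w)<\omega d_m$, then for all large $M$ some safe controller with the full sensor has cruising speed at least $V$.
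\end{enumerate}
\end{theorem}

In particular, letting first $M\to\infty$ and then $d_m/r_a\to0$, the largest obstacle speed that can be survived is asymptotic to $\omega d_m/2\pi$. Our last result measures what the regularity of the obstacles is worth.

\begin{proposition}\label{prop:rough}
Let $d=d_m/r_a\le1$, and allow arbitrary compact stationary obstacles outside $B(x(0),R)$. With the full sensor, the supremum of the safe cruising speeds lies between
\[
\frac{\omega d_m}{2\pi+d}\qquad\text{and}\qquad\frac{(1+4d)\,\omega d_m}{2\pi-2d}.
\]
\end{proposition}

The lower bound comes from advancing a loiter circle. At short range this method is therefore asymptotically optimal among arbitrary obstacles, while among gently curved ones it loses a factor of $\pi$.

The proofs are in Appendix~\ref{app}. The upper bounds in the three theorems rest on the fact that safety limits the growth rate of the support function of the path flown. The zigzag nearly attains that rate, and almost all of the growth goes into forward motion because its width stays bounded.

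We do not compute $M_0$, and we do not treat sensor noise. For a fixed $M$, such as the value $5$ used in \cite{SM}, Theorem~\ref{th:static}(a) and Proposition~\ref{prop:rough} determine the stationary optimum with the full sensor only to within a factor $\pi+\frac12$. We also do not know whether the extra factor in Theorem~\ref{th:moving}(a) can be removed when $w>0$.

\section{Numerical Examples}

We evaluate the formulas for $v_0=20$\,m/s and $\omega=0.2$\,rad/s, so that $r_a=100$\,m. The table refers to stationary obstacles. Its entries are computed from the statements above and are not simulation results.

\begin{center}
\begin{tabular}{cccc}
\toprule
range & critical approach angle & loiter circles & optimum as $M\to\infty$\\
\midrule
10\,m & $25.8^\circ$ & 0.31\,m/s & 1\,m/s\\
50\,m & $60^\circ$ & 1.47\,m/s & 5\,m/s\\
100\,m & $90^\circ$ & 2.75\,m/s & 10\,m/s\\
101\,m & none & not needed & 20\,m/s\\
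\bottomrule
\end{tabular}
\end{center}

With a range of 50\,m and $M$ large, Theorem~\ref{th:moving}(b) certifies safety against obstacle speeds up to $1.59$\,m/s. Against obstacles moving at up to $1$\,m/s, it certifies a cruising speed of $3.27$\,m/s.

\begin{thebibliography}{10}
\bibitem{SM} N. Skouloudis and A. Megretski, Mathematical certification of motion planning on uncertain terrain with limited perception: a case study, arXiv:2208.13961, 2022.
\bibitem{MHS} A. S. Matveev, M. C. Hoy and A. V. Savkin, Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments, arXiv:1111.4767, 2011.
\bibitem{JHP} L. Janson, T. Hu and M. Pavone, Safe motion planning in unknown environments: optimality benchmarks and tractable policies, arXiv:1804.05804, 2018.
\bibitem{FA} T. Fraichard and H. Asama, Inevitable collision states: a step towards safer robots?, \emph{Advanced Robotics} 18, 2004.
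\bibitem{SHF} T. Schouwenaars, J. How and E. Feron, Receding horizon path planning with implicit safety guarantees, \emph{American Control Conference}, 2004.
\bibitem{KF} S. Karaman and E. Frazzoli, High-speed flight in an ergodic forest, \emph{IEEE International Conference on Robotics and Automation}, 2012.
\bibitem{MP} P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \emph{Geometriae Dedicata} 38, 1991.
\bibitem{AAI} O. Aichholzer, F. Aurenhammer, C. Icking, R. Klein, E. Langetepe and G. Rote, Generalized self-approaching curves, \emph{Discrete Applied Mathematics} 109, 3--24, 2001.
\bibitem{DLW} G. Drugan, H. Lee and G. Wheeler, Solitons for the inverse mean curvature flow, arXiv:1505.00183, 2015.
\bibitem{LS} V. J. Lumelsky and A. A. Stepanov, Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape, \emph{Algorithmica} 2, 403--430, 1987.
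\end{thebibliography}

\appendix
\section{Derivations}\label{app}

For a path $x$ and a unit vector $\nu$, we write $g_t(\nu)=\ip{x(t)-x(0)}\nu+wt$.

\subsection{Speed Limit}

Consider the open run of a safe controller, and let
\[
H_t(\nu)=\max\Big\{R,\ \max_{0\le s\le t}g_s(\nu)\Big\}.
\]
We call $\nu$ a \emph{record} at time $t$ if $g_t(\nu)=H_t(\nu)$. The function $t\mapsto H_t(\nu)$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:rate}
\dot H_t(\nu)=(\ip v\nu+w)_+\,\mathbf 1\{\nu\text{ is a record at time }t\}.
\end{equation}

\begin{lemma}\label{lem:record}
If $\nu$ is a record at time $t$ and has approach angle $a\ge-\alpha$, then $b(a)<d$.
\end{lemma}

\begin{proof}
Take as the only obstacle the closed $M$-neighbourhood of a flat $(n-1)$-dimensional disc of radius $4$. Let it move with velocity $-w\nu$. Place it so that at time $s$ it lies beyond the hyperplane
\[
\ip{y-x(0)}\nu=H_t(\nu)+d-ws,
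\]
with one flat face in that hyperplane, centred on the line $x(t)+\mathbb R\nu$. This is a terrain. Up to time $t$ the obstacle is at distance at least $d$ from the open run, so the controller reproduces that run.

For $0\le s\le a+\alpha$, the turn rate bound gives $\ip{v(t+s)}\nu\ge\sin(a-s)$. Over this interval the distance to the hyperplane, initially $d$, therefore drops by at least $b(a)$, while the agent travels less than $4$. If $b(a)\ge d$, the agent hits the face.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:static}(a)]
Here $b(a)=1-\cos a$ and $d\le1$. Extend $H_t$ homogeneously to $\mathbb R^n$. With $x(0)$ as origin, it is the support function of the convex hull of $B(x(0),R)$ and the path up to time $t$. The records are the unit vectors in the normal cone $N_t$ of this hull at $x(t)$, which is closed and convex.

Write $v=v_1+v_2$, where $v_1$ is the projection of $v$ onto $N_t$. Then $v_1\perp v_2$, and $\ip{v_2}\xi\le0$ for all $\xi\in N_t$. Put $|v_1|=\sin a$ with $0\le a\le\frac\pi2$. If $v_1\ne0$, then $v_1/|v_1|$ is a record with approach angle $a$. In either case $1-\cos a<d\le1$. Hence $v_2\ne0$, and $v_2$ makes the angle $a$ with $v$.

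Let $\xi$ be a standard Gaussian vector. We integrate in polar coordinates in a plane containing $v$ and $v_2$. By \eqref{eq:rate} and Fubini's theorem, for almost every $t$,
\[
\frac d{dt}\,\mathbb EH_t(\xi)\le\mathbb E\big[\ip v\xi_+\mathbf 1\{\ip{v_2}\xi\le0\}\big]
=\frac{\sqrt{\pi/2}}{2\pi}\int_0^a\sin s\,ds\le\frac d{2\sqrt{2\pi}} .
\]
The result follows, since $\mathbb EH_0(\xi)\le R\sqrt n$ and
\[
\mathbb EH_t(\xi)\ge\mathbb E\ip{x(t)-x(0)}\xi_+=\frac{|x(t)-x(0)|}{\sqrt{2\pi}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ray}(a)]
The obstacle in Lemma~\ref{lem:record} lies within $2M+5$ of $x(t)$. As long as $|x(t)|\ge R+2M+5$, it leaves $B(0,R)$ free, and the collision precedes any arrival at the origin. The preceding estimate therefore holds until $|x(t)|$ first drops to this value. It remains to note that $R\sqrt{4\pi}+R+2M+5\le8M$ for $M\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:moving}(a)]
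Let $J(t)$ be the integral over the unit circle of the right side of \eqref{eq:rate}. Since $H_t\ge(g_t)_+$,
\begin{equation}\label{eq:J}
P(V,w)\le\limsup_{t\to\infty}\frac1t\int_0^tJ(s)\,ds .
\end{equation}
Define $a_*\le\frac\pi2$ by $b(a_*)=d$. Let $a_1$ and $a_2$ be the largest approach angles of records to the left and to the right of $v(t)$. If a side has no record with approach angle at least $-\alpha$, assign it the value $-\alpha$. Lemma~\ref{lem:record} gives $a_i<a_*$, so
\[
J\le b(a_1)+b(a_2)\le2d .
\]
This proves $P(V,w)\le2d$, and in particular $w\le d/\pi$.

It now suffices to treat small $d$, for which $\alpha=O(d)$ and $a_*\sim\sqrt{2d}$. Call $t$ \emph{exceptional} if $J(t)>d$. The function $z\mapsto b(z-\alpha)$ is convex and vanishes at $0$, so it is superadditive. At an exceptional time, therefore, $a_1+a_2>a_*-\alpha$. Both $a_i$ then exceed $-\alpha$ and are attained by records.

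Consider the arc between these two records that contains $v$. It includes all directions within $\frac\pi2-a_*$ of $v$. For each $\nu$ on the arc, some multiple $\lambda\nu$ is a convex combination of the two records, with $\lambda\ge\lambda_0:=\sin\frac12(a_*-\alpha)$. Averaging the inequalities that define the two records gives
\[
\ip{x(t)-y}\nu+\frac w{\lambda_0}(t-s)\ge0,
\]
both for $y=x(s)$ with $s\le t$, and for $y\in B(x(0),R)$ with $s=0$.

Thus the whole arc consists of records for the function $H'$ defined like $H$, but with $w'=w/\lambda_0=O(\sqrt d)$ in place of $w$. By \eqref{eq:rate}, the integral of $H'_t$ over the circle grows at rate at least $2\cos a_*\ge1$ at almost every exceptional time. Since $H'_t\le H_t+w't$, the exceptional times in $[0,t]$ have measure at most $(2d+2\pi w')t=O(\sqrt d)\,t$. Now \eqref{eq:J} gives $P(V,w)\le d\,(1+O(\sqrt d))$.
\end{proof}

\subsection{Sweeping}\label{sec:sweep}

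We use the notation of \S\ref{sec:alg}. From $V\cos E=-w$ and \eqref{eq:beta} we obtain
\begin{equation}\label{eq:ends}
\tau(u_0)=0,\qquad\tau'(u_0)=V\sin E\cos\alpha>0,\qquad\tau(u_1)=(w+\sin\beta)V\sin E>0 .
\end{equation}
Since $\tau'=-V\sin u-w^2$, the function $\tau$ increases up to $u_*=-\arcsin(w^2/V)\in[-\alpha,0]$ and decreases afterwards. Hence $\tau>0$ on $(u_0,u_1]$.

The \emph{ideal zigzag} consists of alternating left and right sweeps, for all $t\in\mathbb R$, with $dt=\tau(u)\,du$ and with corners in place of reversals. Define an arc of angles by $I(t)=[u-\alpha,u+\beta]$ on a left sweep, and by its negative on a right sweep. The two definitions agree at the corners, so $I(t)$ is continuous and periodic.

\begin{lemma}\label{lem:ideal}
The ideal zigzag has mean velocity $(V,0)$. If $\theta\notin I(t)$, there is an $s<t$ with $g_s(\nu_\theta)>g_t(\nu_\theta)$.
\end{lemma}

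\begin{proof}
The derivative of $g(\nu_\theta)$ with respect to $u$ is $(w+\sin(\theta-u))\tau(u)$ on a left sweep, and $(w-\sin(\theta+u))\tau(u)$ on a right sweep.

\emph{Step 1: matching consecutive sweeps.} Write $\bar u=\alpha-\beta-u$. This reflection exchanges $u_0$ and $u_1$. We claim that, for $\theta=u+\beta$, the function $g(\nu_\theta)$ has the same value at parameter $u$ of a left sweep as at parameter $\bar u$ of the preceding right sweep. The difference of these values is
\[
\Phi(u)=\int_{u_0}^u\Big[\big(w+\sin(u-s+\beta)\big)\tau(s)+\big(w-\sin(u-s+\alpha)\big)\tau(\bar s)\Big]ds .
\]
We have $\Phi(u_0)=\Phi'(u_0)=0$ and
\[
\Phi''+\Phi=(w+\sin\beta)\tau'(u)+\tau(u)\cos\beta-\tau(\bar u)\cos\alpha+w\int_{u_0}^u\big(\tau(s)+\tau(\bar s)\big)ds .
\]
By \eqref{eq:beta},
\[
\tau(s)+\tau(\bar s)=V\cos s+V\cos(s+\beta-\alpha)+w(\cos\alpha+\cos\beta).
\]
The terms of $\Phi''+\Phi$ that are linear in $u$ therefore cancel. The trigonometric terms sum to $V\cos(u+\beta)-V\cos(u+\beta)=0$. So $\Phi''+\Phi$ is constant, and by \eqref{eq:ends} it vanishes at $u_0$. Hence $\Phi\equiv0$.

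Let a period have duration $T$ and displacement $(X,0)$. The identity $\Phi(u_1)=0$ reads $X\cos E+wT=0$, which gives $X=VT$ if $w>0$. If $w=0$, direct integration gives $T=2V(1+\cos\beta)$ and $X=V\sin^2\beta$. Then $X/T=\frac12(1-\cos\beta)=V$.

\emph{Step 2: a positivity property.} We show that
\[
Q(\theta):=\int_{u_0}^{\theta-\beta}\big(w+\sin(\theta-s)\big)\tau(s)\,ds>0\qquad\text{for }u_0+\beta<\theta\le E .
\]
The nonempty sets $\{s\in[u_0,\theta-\beta]:\tau(s)>h\}$, for $h>0$, are intervals. Their endpoints $s_1<s_2$ satisfy $s_2=\theta-\beta$ or $\tau(s_1)=\tau(s_2)$. Integrating over $h$, it suffices to prove that
\[
A:=\int_{s_1}^{s_2}\big(w+\sin(\theta-s)\big)ds>0
\]
in each of these two cases.

In the first case $A=f(\theta-s_1)$, where $f(z)=\int_\beta^z(w+\sin s)\,ds$ and $\beta<\theta-s_1\le2E-\alpha$. On $[\beta,2\pi-\alpha]$ the function $f$ increases from $0$ and then decreases. It is therefore enough to check its value at $2E-\alpha$. By \eqref{eq:beta},
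\[
f(2E-\alpha)=2\sin E\,\big(\sin(E-\alpha)-V\big).
\]
This is positive, because $V<1$ implies
\[
V\sin(E-\alpha)=\sqrt{(V^2-w^2)(1-w^2)}+w^2>V^2 .
\]

In the second case $s_1<u_*<s_2$. Hence $\sin s_1<\sin s_2$ and $0<\beta-\alpha<\theta<\pi$. The equality $\tau(s_1)=\tau(s_2)$ says that $V(\cos s_2-\cos s_1)=w^2(s_2-s_1)$. It follows that
\[
A=w(s_2-s_1)\Big(1+\frac wV\cos\theta\Big)+(\sin s_2-\sin s_1)\sin\theta>0 .
\]

\emph{Step 3: conclusion.} By symmetry, let $t$ correspond to parameter $u$ of a left sweep, and take $\theta\in(-\pi,\pi]$. Write $G(s)$ for the value of $g(\nu_\theta)$ at parameter $s$ of this sweep.

If $|\theta|>E$, then $V\cos\theta+w<0$, so $g(\nu_\theta)$ was larger one period earlier.

If $u+\beta<\theta\le E$, then on $[u_0,\theta-\beta]$ the derivative $G'$ changes sign at most once, from negative to positive. Also $G(\theta-\beta)-G(u_0)=Q(\theta)>0$. Thus $G(u)<G(\theta-\beta)$. By Step 1, the larger value was attained on the preceding sweep.

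If $-E\le\theta<u-\alpha$, then $G'$ has the same sign pattern on $[\theta+\alpha,u_1]$. The mirror image of Step 1 gives $G(\theta+\alpha)-G(u_1)=Q(-\theta)>0$. Thus $G(u)<G(\theta+\alpha)$, and the parameter $\theta+\alpha$ precedes $u$.
\end{proof}

We return to the zigzag actually flown, extended to all $t\in\mathbb R$. Define $I(t)$ on its sweeps as before, and keep it constant during reversals. Its mean velocity is $(V_\Lambda,0)$ by symmetry.

\begin{lemma}\label{lem:real}
We have $V_\Lambda\to V$ as $\Lambda\to\infty$. Moreover, fix $0<\eta<\frac\pi2-\beta$. For every large $\Lambda$ there is an $\ell$ such that the following hold for all $t$ and $\theta$.
\begin{enumerate}
\item[(a)] If $\dist(\theta,I(t))\ge\eta$, then $g_s(\nu_\theta)\ge g_t(\nu_\theta)+3/\sin\beta$ for some $s\in[t-\ell,t]$.
\item[(b)] If $\dist(\theta,I(t))<\eta$, then $\ip{v(t)}{\nu_\theta}\le\sin(\beta+\eta)$.
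\end{enumerate}
\end{lemma}

\begin{proof}
Match the points of the two zigzags that have the same parameter, and match each reversal with its corner. Over a bounded number of periods, displacements and elapsed times equal $\Lambda$ times those of the ideal zigzag, up to errors bounded independently of $\Lambda$. This gives $V_\Lambda\to V$.

For the ideal zigzag, the pairs $(t,\theta)$ in (a) form a compact set modulo the period. By Lemma~\ref{lem:ideal} and a finite cover, each pair has an earlier time, within a fixed number of periods, at which $g(\nu_\theta)$ is larger by a fixed $\kappa>0$. On the actual zigzag the gain is at least $\kappa\Lambda-O(1)$, which proves (a).

In (b), on a left sweep and on the reversal after it, the heading minus $\theta$ lies in $[\frac\pi2-\beta-\eta,\frac{3\pi}2+\beta+\eta]$. The other half of the period is symmetric.
\end{proof}

In the remaining constructions we choose the design speed above the speed required by the theorem, which is possible because $P$ is continuous. We then take $\Lambda$ so large that $V_\Lambda$ also exceeds the required speed.

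\subsection{Evading}\label{sec:evade}

Let $p$ be a boundary point of an obstacle and $\nu$ the unit normal at $p$ pointing into it. Put $c(y)=\ip{p-y}\nu$. If the obstacle moves, $p$ moves with it.

\begin{lemma}\label{lem:flat}
Given $W,\varepsilon>0$, the following holds for all large $M$. Inside $B(p,W)$, the boundary sheet through $p$ is a graph over the tangent hyperplane, on which $|c|\le\varepsilon$ and the normals are within $\varepsilon$ of $\nu$. The outer side of the sheet is free of all obstacles. Consequently, inside $B(p,W)$:
\begin{enumerate}
\item[(a)] every point with $c>\varepsilon$ is free;
\item[(b)] $c>-\varepsilon$ on every connected set that misses this obstacle and has $p$ in its closure.
\end{enumerate}
\end{lemma}

\begin{proof}
The normal turns at rate at most $1/M$ along the boundary. For large $M$, the sheet therefore extends as a graph over the tangent ball of radius $3W$, with slope $O(W/M)$ and height $O(W^2/M)$.

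A point of $B(p,W)$ on the outer side lies on the normal at its nearest point of the sheet, at distance less than $W<R$. It thus belongs to the outer tangent ball of radius $R$ at that point, which is free by Assumption~\ref{ass}(i) and (ii). This gives (a). A set as in (b) contains points on the outer side near $p$, and cannot cross the sheet.
\end{proof}

Below, $W$ is taken large enough to contain each of the bounded manoeuvres considered, and $\varepsilon<1$ is taken small. Both are chosen after the other design constants and before $M_0$. Each zigzag will start with a left sweep, at the centre of a free ball of radius $\ell+2$.

\begin{lemma}\label{lem:normal}
Suppose such a zigzag has been flown without collision up to time $t$. Let $p$ be a boundary point within distance $2$ of $x(t)$ such that the segment $[x(t),p)$ is free. If the projection of its normal onto the plane of flight is $\lambda\nu_\theta$ with $\lambda\ge\sin\beta$, then $\dist(\theta,I(t))<\eta$.
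\end{lemma}

\begin{proof}
Extend the zigzag backwards from its start for a time $\ell$, with the obstacles frozen. The extension lies in the free ball. In the frame of the obstacle, the path on $[t-\ell,t]$ and the segment form a set as in Lemma~\ref{lem:flat}(b). The lemma is used only when $n=2$, where $\lambda=1$, or when $w=0$. In both cases
\[
c(x(s))\le c(x(t))-\lambda\big(g_s(\nu_\theta)-g_t(\nu_\theta)\big)\qquad\text{for }s\le t .
\]
If the conclusion failed, Lemma~\ref{lem:real}(a) would give a time $s\in[t-\ell,t]$ with $c(x(s))\le2-3<-\varepsilon$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:static}(b) and \ref{th:moving}(b)]
Choose $\eta$ with $b(\beta+\eta)<d'$, and require $\varepsilon<d'-b(\beta+\eta)$. Rotate each zigzag so that it starts with the current velocity. The first one starts in a large enough free ball once $R\ge\ell+2$. The cruising speed is $V_\Lambda$, and it remains to prove safety.

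No collision occurs before the distance to the obstacles falls to $d'$. At that time, let $p$ be a nearest point, so that $c(x)=d'$. The approach angle to its normal $\nu$ is at most $\beta+\eta$. This is immediate if $\lambda<\sin\beta$, and otherwise follows from Lemmas~\ref{lem:normal} and \ref{lem:real}(b).

The agent turns towards $-\nu$ at unit rate. During the turn $\dot c\ge-(w+\sin a)$, so $c\ge d'-b(\beta+\eta)>\varepsilon$. It then flies along $-\nu$ for the time $(\ell+2)/(1-w)$, during which $\dot c\ge1-w$. By Lemma~\ref{lem:flat}(a), the manoeuvre is collision-free and ends at the centre of a free ball of radius $\ell+2$. The argument can therefore be repeated. Each evasion lasts at least $2$, so the switches do not accumulate.
\end{proof}

For the last assertion of Theorem~\ref{th:static}, take $1<d'<\min\{d,2\}$ and replace the zigzag by straight flight. Since $b(\frac\pi2)=1<d'$, the same evasion, with $\ell=0$ and $\varepsilon<d'-1$, works at every approach angle.

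\subsection{Rounding}\label{sec:round}

We now prove Theorem~\ref{th:ray}(b). Here $n=2$, $w=0$ and $d\le1$.

\begin{lemma}\label{lem:ray}
With the ray, a zigzag is collision-free up to and including its first alarm. At an alarm with impact point $p$, the unit turning disc on the inner side of the sweep satisfies $c\ge3\varepsilon$, and is therefore free.
\end{lemma}

\begin{proof}
The function $d'\cos(a-\beta)-(1-\cos a)$ is concave on $[0,\beta]$ and positive at both ends. Choose $\eta\le\pi/12$ so that it has a positive minimum $m$ on $[-\eta,\beta+\eta]$, and require $\varepsilon\le m/4$.

We argue by induction over sweeps. Suppose that a sweep, say a left one, starts at distance greater than $1$ from the obstacles. There is then no alarm at its start. Let $t$ belong to this sweep or to the following reversal, with no collision up to $t$ and no alarm before $t$. Let $t_0=t$ in the first case, and let $t_0$ be the end of the sweep in the second. Take any $p$ as in Lemma~\ref{lem:normal}, with normal $\nu_\theta$. By that lemma, $a=\theta-u(t_0)$ lies in $[-\eta,\beta+\eta]$.

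Until the alarm, the initial segment of length $d'$ of the ray is free and is attached to the path. By Lemma~\ref{lem:flat}(b) and continuity, its tip satisfies $c\ge-\varepsilon$ at time $t_0$. Hence
\[
c(x(t_0))\ge d'\cos(a-\beta)-\varepsilon\ge1-\cos a+3\varepsilon .
\]
The minimum of $c$ on the left turning disc at time $t_0$ is $c(x(t_0))-(1-\cos a)\ge3\varepsilon$. Taking $p$ to be the impact point at an alarm proves the second assertion.

Next take $p$ to be a nearest obstacle point to $x(t)$, if there is one within distance $2$. Then $c(x(t))$ is the distance to the obstacles. By the above, it is at least $3\varepsilon$ if $t$ lies on the sweep or on the first turn of the reversal. On the straight segment $\dot c\ge\cos(\frac\beta2+\eta)\ge\frac12$, so $c$ gains at least $5$. The last turn loses less than $\pi$. Thus the distance never falls below $3\varepsilon$, and it exceeds $1$ when the next sweep starts.
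\end{proof}

An agent flying on a unit circle can translate the circle by any vector. It waits until its velocity points along that vector and then flies the vector, which takes at most $2\pi$ plus its length. While circling it can also turn the ray to point radially outwards. If the centre is $z$, it can then take a reading from $z+\nu$ in any chosen direction $\nu$.

After an alarm, let $z_0$ be the centre of the free disc in Lemma~\ref{lem:ray}, and let $p_0$ be the impact point. Given a measured boundary point $p_k$, write $\mu_k$ for its inward normal and $c_k$ for its function $c$. With $S$ the rotation by $\frac\pi2$, the agent moves its centre to
\[
z_{k+1}=p_k+S\mu_k-\left(1+\tfrac d2\right)\mu_k
\]
and takes a reading in the direction $\mu_k$. By Lemma~\ref{lem:flat}, the ray meets the sheet through $p_k$ at a point $p_{k+1}$, at a depth within $\varepsilon$ of $d/2$. For small $\varepsilon$ we have $c_k(z_k)\ge1+2\varepsilon$ and $c_k(z_{k+1})\ge1+2\varepsilon$ for all $k$. All discs swept by these moves are therefore free. Each step takes bounded time and advances along the boundary, in a fixed direction, by an arc length between $1$ and $1.1$.

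The tour stops at the first $k\ge10$ with $|z_k-z_1|<1$. For large $M$, this happens at the latest one step after the measured points return to within arc length $0.6$ of $p_0$. Conversely, when it happens, $z_k$ is on the outer side of the sheet through $p_0$, and $[z_k,p_k)$ is free. So $p_k$ lies on that sheet, within arc length $6$ of $p_0$. The tour has covered arc length at least $10$, so it has gone around the obstacle. Every boundary point is thus within arc length $6$ of some $p_j$.

Let $q$ be a point of the obstacle nearest to the origin. Its inward normal is $q/|q|$, and $|q|\ge R$. For large $M$, a point $p_j$ within arc length $6$ of $q$ satisfies $\ip{\mu_j}{p_j}\ge\frac12|p_j|$. Among all measured points satisfying this inequality, the agent selects one of least norm, so that $|p_j|\le|q|+6$. It retraces its centres to $z_j$ and moves to $y'=p_j-N\mu_j$, where $N$ is a constant fixed below. By Lemma~\ref{lem:flat}(a), this move is safe and $B(y',N-1)$ is free. If $R\ge2N$, then $|y'|^2\le|p_j|^2-N|p_j|+N^2$ gives
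\begin{equation}\label{eq:leave}
|y'|\le|q|+6-N/4 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:ray}(b)]
The journey consists of legs. At the start of a leg, the agent circles about a point $y$, sets the ray, and waits for the heading at which a zigzag in the direction $-y$ begins. For the first leg, $y$ is the centre of a turning circle at $x(0)$. By periodicity, the zigzag stays within a constant distance $D$ of a reference point that moves from $y$ to the origin at speed $V_\Lambda\ge V$. Take $N=4(D+\ell+10)$. For large $M$, every leg then starts in the required free ball.

Suppose a leg ends with an alarm after time $t$. The obstacle that caused it satisfies $|q|\le|y|-Vt+D+1$. The agent rounds it and starts the next leg from $y'$. By \eqref{eq:leave}, $|y'|\le|q|-D-4$, and so $Vt\le|y|-|y'|$. The next obstacle to cause an alarm is at distance at most $|y'|+D+1\le|q|-3$ from the origin. Hence the obstacles rounded are distinct and finite in number, and all lie within distance $|x(0)|+D+2$ of the origin.

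On the last leg, the reference point reaches the origin. The agent is then within $D$ of the origin. Once $R\ge D+3$, it can move a turning circle inside $B(0,R)$ until the circle passes through the origin, and it arrives in bounded time.

The times spent on zigzags sum to at most $(|x(0)|+1)/V$. Rounding an obstacle of perimeter $L_i$ and starting the next leg takes time $O(L_i)$, with a constant independent of $M$ and of the terrain. This proves the bound.
\end{proof}

\subsection{Loitering}

\begin{proof}[Proof of Proposition~\ref{prop:rough}]
For the lower bound, the agent flies a full unit circle. The first such circle is free because $R>2$. If the agent sees an obstacle, it stays on the circle forever. Otherwise every point at distance less than $d$ from the circle is free. The agent then flies straight for a distance $d'<d$ and repeats the procedure on the translated circle. This controller is safe, and its cruising speed is $d'/(2\pi+d')$.

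For the upper bound, let $x$ be the open run of a safe controller, fix $t$, and put
\[
U=B(x(0),R)\cup\bigcup_{s\le t}B(x(s),d).
\]
Take as the obstacle the closed ball of radius $3$ about $x(t)$ with $U$ removed. The resulting run $y$ agrees with $x$ up to time $t$. At $t'=t+2d$ it satisfies $y(t')\in U$ and $|y(t')-x(t')|\le4d^2$.

An arc of curvature at most $1$ and length $\sigma\le2\pi$ has a chord of length at least $2\sin(\sigma/2)$, as one sees by projecting onto the tangent at its midpoint. This is at least $d$ when $2d\le\sigma\le2\pi-2d$. Therefore, if $y(t')\in B(x(s),d)$ with $s\le t$, then $s<t'-2\pi+2d$.

Let $\rho(t)=\max\{R,\max_{0\le s\le t}|x(s)-x(0)|\}$, with $\rho=R$ at negative times. Since $\rho$ is nondecreasing and equals $R$ up to time $2d$, we obtain
\[
\rho(t')\le\rho(t'-2\pi+2d)+d+4d^2\qquad\text{for all }t'\ge0 .
\]
The cruising speed is thus at most $(d+4d^2)/(2\pi-2d)$.
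\end{proof}

\end{document}
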